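# How many groups does an index clone need? Sharp rank-free bounds for the sorted ℓ₁-Norm

Claude

*Autonomous unpublished manuscript*

Index clones built with the *Sorted ℓ₁ Penalized Estimator* (SLOPE) give the same weight to whole groups of assets. The number of groups is known to be bounded by the rank of the return matrix, which says nothing when the columns are independent. We determine, up to absolute constants, the worst-case squared tracking error of clones with $m\ge4$ groups. The clone and the index are long-only and fully invested, there are $K\ge 2m$ constituents, and any two of their return series differ by at most one in norm. With the best data-dependent tuning sequence, SLOPE attains $\min\{1,\log(eK/m)/m\}$, and no permutation-invariant convex penalty does better. The best clone with $m$ groups attains $m^{-3}$. Merging adjacent groups attains $\min\{1/m,\log^2(eK/m)/m^3\}$, which is also the worst-case cost, in the SLOPE objective, of allowing only $m$ groups. For $T$ bounded i.i.d. observations and $K>\sqrt T$, a clone with $O(T^{1/6})$ groups achieves the out-of-sample rate of least squares over all long-only portfolios.

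*Keywords*: Index tracking; SLOPE; Grouping; Approximate Carathéodory theorem

## 1. Introduction

An investor who replicates a benchmark wants a portfolio that is both accurate and simple. Simplicity is usually measured by the number of active positions, and is pursued with cardinality constraints or penalties (see e.g. Brodie *et al.* 2009). Its price is well understood. By Maurey's lemma (Pisier 1981), any long-only index can be tracked with $m$ positions and a squared error of order $1/m$, and this order cannot be improved. Tinarrage (2026) gives the optimal dimension-dependent constant.

SLOPE (Bogdan *et al.* 2015) and its predecessor OSCAR (Bondell and Reich 2008) suggest a second measure: the number of *groups*, that is, of distinct non-zero weights. Kremer *et al.* (2022) bring SLOPE to index tracking and build investment strategies on its groups. They prove that a unique solution has at most as many groups as the rank of the return matrix, and they name better tuning sequences and new uses of the groups as directions for research. Related work gives conditions under which assets are grouped (Figueiredo and Nowak 2014), identifies the expected number of groups with the degrees of freedom (Minami 2020), and describes the group patterns that can occur or be recovered (Schneider and Tardivel 2022, Bogdan *et al.* 2022).

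These results do not say how well a benchmark can be tracked with a given number of groups. In all experiments of Kremer *et al.* (2022), for instance, there are more observations than assets. For returns in general position, the rank bound then equals the number of assets.

This paper determines the trade-off between groups and tracking error, with no assumption on correlations. Table 1 collects the answers.

**Table 1.** Worst-case squared tracking error with at most $m$ groups.

| Admissible clones | Order of the error | Theorems |
|---|---|---|
| SLOPE solutions, with the best tuning sequence | $\min\{1,\ \log(eK/m)/m\}$ | 2.1, 3.1 |
| Portfolios obtained by merging adjacent groups of the index | $\min\{1/m,\ \log^2(eK/m)/m^3\}$ | 2.2, 3.2 |
| All portfolios | $1/m^3$ | 2.3, 3.3 |

Notes: Clones and indices are long-only and fully invested, $m\ge4$ and $K\ge2m$. The worst case is over all indices and all return matrices whose $K$ columns are within distance one of each other.

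First, we prove a rank-free guarantee for exact SLOPE solutions. For every data set, some tuning sequence yields at most $m$ groups and an excess error of order $\log(eK/m)/m$. A one-factor market shows that no tuning, and no other permutation-invariant convex penalty, can improve on the rate in table 1.

Second, we show that groups are far more powerful than this. In the worst case, $m$ groups track as well as $m^3$ freely weighted positions. Most of the gap can be closed by merging adjacent groups of a given solution. Exposures to $q$ risk factors can be kept exactly, at the cost of $q$ further groups, and the error then depends only on the idiosyncratic returns.

Third, we show that the cubic rate persists out of sample for bounded i.i.d. returns.

Several ingredients are classical. Equally weighted baskets are the atoms of the sorted ℓ₁-Norm (Zeng and Figueiredo 2014). Without factor constraints, the upper bound in the second row of table 1 can also be obtained by combining the logarithmic bins of Birgé (1987) with the sampling argument of Makovoz (1996). Our merging step resembles the pruning step of Hassibi and Stork (1993), and our rounding under linear constraints follows ideas of Beck and Fiala (1981) and Bansal (2019). Optimal grids for stochastic rounding appear in Zhang *et al.* (2017), and non-uniform grids for probability vectors in Adler *et al.* (2022). To our knowledge, the three sharp rates and the construction behind theorem 2.1 are new.

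Section 2 introduces the model and gives the upper bounds. Section 3 shows that they are sharp, section 4 treats out-of-sample tracking, and section 5 concludes. Appendix 1 contains two lemmas and Appendix 2 the proofs of the theorems.

## 2. Index tracking models with few groups

Let $Y$ be the $T\times1$ vector of benchmark returns and $R=[R_1,\dots,R_K]$ the $T\times K$ matrix of asset returns. Portfolios belong to $\Delta=\{w\in\mathbb R^K: w\ge0,\ \mathbf 1'w=1\}$. We write $\|\cdot\|$ for the Euclidean norm and put

$$L(w)=\|Y-Rw\|^2,\qquad L^*=\min_{w\in\Delta}L(w),\qquad D=\max_{i,j}\|R_i-R_j\|.$$

Note that $\|R(w-z)\|\le D$ for all $w,z\in\Delta$. The benchmark is a *long-only index* if $Y=Rw$ for some $w\in\Delta$, in which case $L^*=0$. The number of distinct non-zero entries of $w$ is denoted by $g(w)$. The letters $c$ and $C$ stand for positive absolute constants.

For $\lambda_1\ge\dots\ge\lambda_K\ge0$, the long-only SLOPE problem is

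$$\min_{w\in\Delta}\ G_\lambda(w),\qquad G_\lambda(w)=\tfrac12L(w)+\rho_\lambda(w),\qquad \rho_\lambda(w)=\sum_{i=1}^K\lambda_iw_{(i)},\tag{1}$$

where $w_{(1)}\ge\dots\ge w_{(K)}$ are the sorted weights.

### 2.1. *Groups and baskets*

For a non-empty set $S$ of assets, the *basket* $u_S$ is the equally weighted portfolio on $S$. A portfolio $w$ with $g$ groups has a unique representation

$$w=\sum_{p=1}^g\theta_pu_{S_p},\qquad S_1\subsetneq\dots\subsetneq S_g,\qquad\theta_p>0,\qquad\sum_p\theta_p=1.\tag{2}$$

The $S_p$ are the *level sets* of $w$, that is, the non-empty sets $\{i:w_i>t\}$ with $t\ge0$.

A *coarsening* of $w$ is any convex combination of $u_{S_1},\dots,u_{S_g}$. It never splits a group or reverses the order of two weights. It may merge adjacent groups, drop the lowest ones and change the common weights. Its number of groups equals its number of non-zero coefficients. The penalty $\rho_\lambda$ is linear on the coarsenings of $w$, because one permutation sorts all of them.

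### 2.2. *Sorted ℓ₁ penalized estimator*

Our first result replaces the rank by the accuracy that the investor requires.

**Theorem 2.1** *Let $R$ and $Y$ be arbitrary and let $4\le m\le K$. There is a sequence $\lambda_1>\dots>\lambda_K>0$, depending on $R$, $Y$ and $m$, such that every solution $\hat w$ of (1) satisfies*

$$g(\hat w)\le m\qquad\text{and}\qquad L(\hat w)-L^*\le CD^2\,\frac{\log(eK/m)}{m}.\tag{3}$$

Maurey's lemma alone does not give this, since the portfolio it produces need not solve (1) for any $\lambda$. The proof instead optimizes an average of a few simple portfolios, and rewards large baskets by the logarithm of their size. The reward forces the optimal baskets to be nested and to be ordered by the covariances of the assets with the residual. Such an average is an exact SLOPE solution.

**Remark 2.1** For every $m\ge1$, the slightly weaker bound $5D^2\log(eK)/m$ can be reached constructively. Given a minimizer of $L$, a local search finds a suitable sequence after at most $7mK^2\log(eK)$ moves. Each move adds one asset to a basket or removes one from it (see section A.3).

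### 2.3. *Merging adjacent groups*

Consider any decomposition

$$R=FB+E,\qquad D_E=\max_{i,j}\|E_i-E_j\|,\tag{4}$$

where $B$ is a $q\times K$ matrix of factor loadings and $E$ holds the idiosyncratic returns. Nothing is assumed about $E$. The choice $q=0$, $E=R$ is allowed.

**Theorem 2.2** *Let $w\in\Delta$ have $N$ active positions and $g$ groups, and let $1\le m\le K$. There is a coarsening $z$ of $w$ with $Bz=Bw$, $g(z)\le q+m$ and*

$$\|R(z-w)\|^2\le CD_E^2\sum_{d=m}^{g-q-1}\min\Big\{\frac1{d^2},\frac{\log^2(eN/d)}{d^4}\Big\}.\tag{5}$$

*The sum is at most $2\min\{1/m,\ \log^2(eK/m)/m^3\}$. If $w$ solves (1), then $G_\lambda(z)-G_\lambda(w)=\frac12\|R(z-w)\|^2$.*

For $E=0$ and $m=1$, the theorem gives an exact solution of (1) with at most $q+1$ groups. This is the rank bound of Kremer *et al.* (2022), with one more group for the budget constraint. Theorem 2.2 is thus a stable form of that bound, valid for every tuning sequence. The portfolio $z$ is found by at most $g$ merges, each followed by a convex quadratic refit.

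### 2.4. *Rounding to a grid*

The dependence on $K$ disappears if assets may change their order. Take a grid $0=t_0\le t_1\le\dots\le t_m$ with $t_m\ge\max_iw_i$. Let $a_i\le w_i\le b_i$ be the grid points closest to $w_i$ from below and from above, and define

$$\Phi_m(w)=\min_{\text{grids}}\ \sum_{i=1}^K(w_i-a_i)(b_i-w_i).\tag{6}$$

This quantity depends on the weights alone.

**Theorem 2.3** *Let $w\in\Delta$ and $m\ge1$, and let $R$ be decomposed as in (4). There is $z\in\Delta$, supported on the active positions of $w$, such that*

$$Bz=Bw,\qquad g(z)\le m+2q+2,\qquad\|R(z-w)\|^2\le2D_E^2\,\Phi_m(w).\tag{7}$$

*Moreover, $\Phi_{2m}(w)\le m^{-3}$ for every $w\in\Delta$.*

The grid behind the last inequality has no positive point below $m^{-3}$. It therefore gives a clone with at most $2m+2q+2$ groups, at most $m^3+2q+2$ active positions, and error at most $2D_E^2/m^3$.

**Remark 2.2** Theorems 2.2 and 2.3 also apply to benchmarks that are not indices, such as hedge funds. If $w$ minimizes $L$ on $\Delta$, the gradient of $L$ is constant on the active positions of $w$. Hence $L(z)-L^*=\|R(z-w)\|^2$ in both theorems.

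## 3. Worst-case analysis

We now show that the three rates cannot be improved, beginning with convex penalties.

**Theorem 3.1** *Let $m\ge4$ and $K\ge2m$. There are a return matrix $R$ with $2\le D^2\le3$ and a long-only index $Y$ with the following property. Let $P$ be any convex, permutation-invariant function on $\Delta$, and let $z$ minimize $\frac12L+P$ on $\Delta$. If $g(z)\le m$, then*

$$L(z)\ge c\,\min\Big\{1,\frac{\log(eK/m)}m\Big\}.\tag{8}$$

The penalty may be chosen with full knowledge of $R$ and $Y$. Since $L\le D^2$ for a long-only index, theorems 2.1 and 3.1 give the first row of table 1.

When $K/m$ is large, the market in the proof is a familiar one. The index weights approximately follow a capped Zipf law, idiosyncratic returns are orthogonal, and there is one size factor whose loadings are approximately linear in the logarithm of the rank. A convex penalty can form few groups there only by moving much of the capital to the equally weighted portfolio, which distorts the size exposure. This agrees with the S&P 100 results of Kremer *et al.* (2022), where the number of groups falls as the solution approaches equal weights.

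The next result shows that the logarithm in theorem 2.2 is necessary.

**Theorem 3.2** *Let $m\ge1$ and $K\ge2m$, and put $\eta=\min\{1/m,\ \log^2(eK/m)/m^3\}$. There are a return matrix $R$ with $D^2=2$ and a portfolio $w\in\Delta$ such that:*

*(i) every coarsening $z$ of $w$ with $g(z)\le m$ satisfies $\|R(z-w)\|^2\ge c\eta$;*

*(ii) for some $Y$ and $\lambda$, the portfolio $w$ solves (1), and every $z\in\Delta$ with $g(z)\le m$ satisfies $G_\lambda(z)-G_\lambda(w)\ge c\eta$.*

For unrestricted clones, we obtain the whole trade-off, from one group up to exact replication. The *affine rank* of $R$ is the rank of $R$ with a row of ones appended.

**Theorem 3.3** *Let $1\le m<r$. The supremum of*

$$\min\{\|R(z-w)\|^2:\ z\in\Delta,\ g(z)\le m\}$$

*over all matrices $R$ with affine rank $r$ and $D\le1$, and all $w\in\Delta$, lies between $c\,(m^{-3}-r^{-3})$ and $C\,(m^{-3}-r^{-3})$. The lower bound holds with $K=r$.*

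Rounding is also optimal for each individual index, up to constant factors in the error and in the number of groups.

**Theorem 3.4** *For every $w\in\Delta$ and $m\ge1$, there is a return matrix $R$ with $D^2\le6$ such that every $z\in\Delta$ with $g(z)\le m$ satisfies $\|R(z-w)\|^2\ge\Phi_{6m}(w)/32$.*

By theorems 2.3 and 3.4, the difficulty of cloning a given index under the least favourable correlations is governed by the one-dimensional problem (6).

## 4. Out-of-sample analysis

Suppose that the asset returns $X_t\in[-1,1]^K$ and benchmark returns $Y_t\in[-1,1]$ form an i.i.d. sequence, $t=1,\dots,T$. The out-of-sample error of $w$ is $\mathcal L(w)=\mathbb E(Y_1-X_1'w)^2$, and $\mathcal L^*$ is its minimum on $\Delta$. For $K>\sqrt T$, put

$$\psi=\sqrt{\frac{\log(eK/\sqrt T)}{T}},$$

which is the optimal rate of convex aggregation (Tsybakov 2003). Let $\hat w$ minimize the in-sample error on $\Delta$. Lecué (2013) proves that, for every $x>0$,

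$$\mathcal L(\hat w)-\mathcal L^*\le C\max\{\psi,x/T\}\quad\text{with probability at least }1-4e^{-x}.\tag{9}$$

**Theorem 4.1** *Consider the bounded i.i.d. model above and let $m\ge1$.*

*(i) If $K>\sqrt T$, a randomized rounding of $\hat w$ gives $z\in\Delta$ with $g(z)\le2m$ and $\mathbb E\,\mathcal L(z)-\mathcal L^*\le C(\psi+m^{-3})$.*

*(ii) If $K\ge2m$, there is a distribution under which every $z\in\Delta$ with $g(z)\le m$ has $\mathcal L(z)-\mathcal L^*\ge1/(64m^3)$.*

Thus, when $K>\sqrt T$ and $\psi\le1$, the number of groups needed to guarantee the rate $\psi$ is of order $\psi^{-1/3}\le T^{1/6}$. The number of active positions needed is at least of order $\psi^{-1}$. Indeed, for independent returns equal to $\pm1$ with equal probability, $k$ positions track the equally weighted index with error at least $1/k-1/K$.

## 5. Conclusion

For long-only index clones, the worst-case squared tracking error falls with the third power of the number of groups. Up to a logarithm that we determine, exact SLOPE solutions achieve only the first power, even with the best tuning sequence. Better tuning therefore cannot close the gap, while merging adjacent groups closes it up to logarithms and rounding closes it up to constants.

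These are worst-case results, and we have not optimized the constants. The size of the gain on market data, and the effect of merging on turnover, are not addressed here.

## Appendices

## Appendix 1. Auxiliary results

Throughout, $e_i$ is the $i$th unit vector and $[n]=\{1,\dots,n\}$.

### A.1. *Which portfolios are SLOPE solutions?*

Part (i) of the following lemma is the transfer argument behind theorem 2.2 of Kremer *et al.* (2022). Part (ii) is a converse. Hu and Lu (2022) give a related description of the proximal maps of SLOPE.

**Lemma A.1** *Let $z\in\Delta$ and $v=R'(Y-Rz)$.*

*(i) If $z$ minimizes $\frac12L+P$ on $\Delta$, with $P$ convex and permutation-invariant, then $z_i>z_j$ implies $v_i\ge v_j$.*

*(ii) Suppose that $z_i>z_j$ implies $v_i>v_j$. Then $z$ solves (1) for some $\lambda_1>\dots>\lambda_K>0$, and every solution $w$ for this sequence is a coarsening of $z$ with $Rw=Rz$.*

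*Proof* (i) For small $t>0$, the portfolio $z+t(e_j-e_i)$ is a convex combination of $z$ and of $z$ with entries $i,j$ exchanged. The move therefore does not increase $P$. The derivative of $\frac12L$ along it, which is $v_i-v_j$, must be non-negative.

(ii) Relabel the assets so that $v_1\ge\dots\ge v_K$. The level sets of $z$ are then the sets $[n]$, for $n$ in some set $A$, and $v_n>v_{n+1}$ for $n\in A\setminus\{K\}$. Cut $[K]$ into consecutive blocks after each element of $A$.

Choose a vector $\xi$ that is strictly decreasing on each block, sums to zero on each block ending in $A$, and is positive on the last block if $K\notin A$. Its partial sums $\Xi_n$ vanish for $n\in A$ and are positive otherwise. For small $\delta>0$ and large $\nu$, the sequence $\lambda=v+\delta\xi+\nu\mathbf 1$ is strictly decreasing and positive. For $|S|=n$,

$$\rho_\lambda(u_S)-v'u_S-\nu=\frac1n\Big(\sum_{i\le n}v_i-\sum_{i\in S}v_i+\delta\,\Xi_n\Big)\ge0,$$

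with equality exactly when $n\in A$ and $S=[n]$. By (2), $\rho_\lambda(w)-v'w\ge\nu$ on $\Delta$, with equality exactly for the coarsenings of $z$. The claim follows from

$$G_\lambda(w)-G_\lambda(z)=\tfrac12\|R(w-z)\|^2+\rho_\lambda(w)-v'w-\nu.\qquad\blacksquare$$

### A.2. *A short step to the boundary*

**Lemma A.2** *Let $\theta\in\mathbb R^n$ have positive entries summing to one, let $x_1,\dots,x_n$ be vectors of norm at most $a$, and let $U\subset\mathbb R^n$ be a subspace of dimension $k\ge1$. There is $h\in U$ such that $\theta+h$ is non-negative and has a zero entry, and $\|\sum_ph_px_p\|\le a/k$.*

*Proof* Let $\Theta=\operatorname{diag}(\theta)$, let $\Pi$ be the orthogonal projector onto $\Theta^{-1/2}U$, and let $X$ have columns $\sqrt{\theta_p}\,x_p$. Its Frobenius norm satisfies $\|X\|_F\le a$. For each $p$ with $\Pi_{pp}>0$, put

$$h^p=-\frac{\sqrt{\theta_p}}{\Pi_{pp}}\,\Theta^{1/2}\Pi e_p\in U.$$

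The $p$th entry of $h^p$ is $-\theta_p$. Summing over these $p$, we have

$$\sum_p\frac{\Pi_{pp}^2}{\theta_p}\Big\|\sum_lh^p_lx_l\Big\|^2=\|X\Pi\|_F^2\le a^2,\qquad\sum_p\frac{\Pi_{pp}^2}{\theta_p}\ge\Big(\sum_p\Pi_{pp}\Big)^2=k^2,$$

where the second bound is the Cauchy–Schwarz inequality. Hence $\|\sum_lh_l^px_l\|\le a/k$ for some $p$. Take $h=th^p$, where $t\in(0,1]$ is the first value at which an entry of $\theta+th^p$ vanishes. ∎

## Appendix 2. Proof of theorems

### A.3. *Proof of theorem 2.1*

*Proof* If $D=0$, then $L$ is constant on $\Delta$, and any strictly decreasing sequence has the equally weighted portfolio as its only solution. Otherwise, rescale so that $D=1$. Put $M=\lfloor m/4\rfloor$.

*An auxiliary problem.* Let $\mathcal P$ consist of all baskets and all portfolios with at most $3M$ active positions. For a basket with $|S|>M$, put

$$\ell(u_S)=\sum_{k=M}^{|S|-1}\frac1k,$$

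and put $\ell(y)=0$ for all other $y\in\mathcal P$. Then $0\le\ell\le\log(eK/M)$. Define $\pi(y)=(\|y\|^2-2\ell(y))/M$, and minimize

$$Q=\tfrac12L(z)+\frac1M\sum_{p=1}^M\pi(y^p),\qquad z=\frac1M\sum_{p=1}^My^p,$$

over $y^1,\dots,y^M\in\mathcal P$. A minimizer exists because $\mathcal P$ is compact and $\pi$ is lower semicontinuous. Fix one, and let $v=R'(Y-Rz)$.

*Tracking error.* Let $w^\circ$ minimize $L$ on $\Delta$. As a competitor, draw $M$ single assets independently with probabilities $w^\circ_i$. For independent draws $I,J$,

$$\mathbb E\|R_I-Rw^\circ\|^2=\tfrac12\mathbb E\|R_I-R_J\|^2\le\tfrac12.$$

Since $\pi(e_i)=1/M$, the expected value of $Q$ for this competitor is at most $\frac12L^*+\frac1{4M}+\frac1M$. Using $\pi\ge-2\log(eK/M)/M$, we obtain

$$L(z)-L^*\le\frac{5/2+4\log(eK/M)}{M}.\tag{A1}$$

As $M\ge m/7$, this is of the order stated in (3).

*Ordering.* We claim that each $y\in\{y^1,\dots,y^M\}$ satisfies

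$$y_i>y_j\ \Longrightarrow\ v_i>v_j.\tag{A2}$$

Replacing $y$ by any $\tilde y\in\mathcal P$ cannot decrease $Q$, so

$$0\le-v'(\tilde y-y)+\frac{\|R(\tilde y-y)\|^2}{2M}+\pi(\tilde y)-\pi(y).\tag{A3}$$

Suppose first that $y=u_S$ with $n=|S|>M$. Take $i\in S$ and $j\notin S$. We have

$$u_{S\setminus\{i\}}-y=\frac{y-e_i}{n-1},\qquad u_{S\cup\{j\}}-y=\frac{e_j-y}{n+1}.$$

Apply (A3) to these two baskets, multiply by $n-1$ and $n+1$ respectively, and add. The terms in $v$ sum to $v_i-v_j$. The changes in $\|y\|^2$ contribute $1/(Mn)$ and $-1/(Mn)$, and cancel. The changes in $\ell$ contribute $\frac2M(1-\frac{n+1}n)=-\frac2{Mn}$. Since $n\ge2$,

$$0\le v_i-v_j+\frac1{2M}\Big(\frac1{n-1}+\frac1{n+1}\Big)-\frac2{Mn}\le v_i-v_j-\frac2{3Mn}.\tag{A4}$$

This proves (A2) in the first case.

In the remaining case, $\ell(y)=0$ and the support $S$ of $y$ has at most $3M$ elements. Let $i\in S$, and assume that $j\in S$ or $|S|<3M$. Then $\tilde y=y+t(e_j-e_i)$ lies in $\mathcal P$ for small $t>0$. Use $\ell(\tilde y)\ge0$ in (A3), divide by $t$ and let $t\to0$. This gives

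$$v_i-v_j\ge\frac2M(y_i-y_j),\tag{A5}$$

which proves (A2) if $|S|<3M$. If $|S|=3M$, then (A5) shows that $v_i-2y_i/M$ is constant on $S$. Since $\ell(u_S)\ge\log3$, the choice $\tilde y=u_S$ in (A3) yields

$$0\le\frac1M\Big(\|y\|^2-\frac1{3M}+\frac12-2\log3\Big)<0.$$

So $|S|=3M$ is impossible in this case, and (A2) is proved.

*Conclusion.* By (A2), every level set of every $y^p$ has the form $\{i:v_i>t\}$ for some real $t$. Such sets are nested, and there is at most one of each size. A size that occurs is either below $3M$ or the size of one of at most $M$ baskets. Hence $g(z)\le4M-1\le m$.

If $z_i>z_j$, then $y_i^p>y_j^p$ for some $p$, and so $v_i>v_j$. Lemma A.1(ii) and (A1) finish the proof. ∎

*Proof of remark 2.1* Again let $D=1$. Take $M=m$, let $\mathcal P$ contain only the baskets, and put $\pi(u_S)=-\frac2m\sum_{k<|S|}\frac1k$. The method of conditional expectations, applied to the sampling above, gives $m$ single assets with $Q\le\frac12L^*+\frac1{4m}$.

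Suppose that a current basket $u_S$ has $v_i\le v_j$ for some $i\in S$ and $j\notin S$. If $|S|\ge2$, the computation of (A4) shows that removing $i$ or adding $j$ lowers $Q$ by at least $1/(3m^2K^2)$. If $|S|=1$, adding $j$ lowers $Q$ by at least $(2-\frac18)/m^2$.

We always have $Q\ge\frac12L(z)-\frac2m\log(eK)$. The search therefore stops after at most $7mK^2\log(eK)$ moves, with $L(z)-L^*\le5\log(eK)/m$. At that point (A2) holds, so the $m$ baskets are nested and lemma A.1(ii) applies. ∎

### A.4. *Proof of theorem 2.2*

*Proof* We first bound the cost of one merge. Let $z=\sum_{p\le n}\theta_pu_{S_p}$ be a coarsening of $w$ with $n$ groups, and suppose that $d=n-q-1\ge1$. We claim that $z$ has a coarsening $\tilde z$ with fewer groups such that $B\tilde z=Bz$ and

$$\|E(\tilde z-z)\|\le28\,D_E\min\Big\{\frac1d,\frac{\log(eN/d)}{d^2}\Big\}.\tag{A6}$$

Partition $[n]$ into $J$ bins. Let $U$ be the space of vectors $h$ that sum to zero on each bin and satisfy $\sum_ph_pBu_{S_p}=0$. Then $\dim U\ge d+1-J$. Put $x_p=E(u_{S_p}-u_{S_{\bar p}})$, where $\bar p$ is the first index in the bin of $p$. For $h\in U$, we have $\sum_ph_px_p=E\sum_ph_pu_{S_p}$. If $J\le d$, lemma A.2 gives a coarsening $\tilde z=\sum_p(\theta_p+h_p)u_{S_p}$ with fewer groups, the same factor exposures, and

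$$\|E(\tilde z-z)\|\le\frac{\max_p\|x_p\|}{d+1-J}.$$

A single bin gives $D_E/d$, which already implies (A6) if $d<4$.

For $d\ge4$, put $j=\lfloor d/4\rfloor\ge d/7$. Give every index with $|S_p|\le j$ its own bin. Bin the other indices by cutting the range $(\log j,\log N]$ of $\log|S_p|$ into $j$ equal intervals. Then $J\le2j\le d/2$. For $S\subsetneq\tilde S$, the basket $u_{\tilde S}$ is a convex combination of $u_S$ and $u_{\tilde S\setminus S}$, so

$$\|E(u_{\tilde S}-u_S)\|\le D_E\Big(1-\frac{|S|}{|\tilde S|}\Big)\le D_E\log\frac{|\tilde S|}{|S|}.$$

Hence $\|x_p\|\le D_E\log(N/j)/j\le14D_E\log(eN/d)/d$, and (A6) follows.

We now iterate. Let $\mathcal C(z)$ be the polytope of coarsenings of $z$ with factor exposures $Bw$. Call $z$ *refitted* if it lies in $\mathcal C(z)$ and minimizes $\|E(\,\cdot-w)\|$ there. The portfolio $w$ is refitted.

Let $z$ be refitted with more than $q+m$ groups, and take $\tilde z$ from (A6). All basket coefficients of $z$ are positive, so $z$ lies in the relative interior of $\mathcal C(z)$. Thus $E(z-w)$ is orthogonal to $E(\tilde z-z)$, and

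$$\|E(\tilde z-w)\|^2=\|E(z-w)\|^2+\|E(\tilde z-z)\|^2.$$

Replace $z$ by a minimizer of $\|E(\,\cdot-w)\|$ on $\mathcal C(\tilde z)$. This portfolio is refitted and has fewer groups.

Starting from $w$, the successive values of $d$ are distinct and lie between $m$ and $g-q-1$. Summing the squares of (A6) proves (5), because $Bz=Bw$ implies $R(z-w)=E(z-w)$. The bound on the sum follows from $\sum_{d\ge m}d^{-2}\le2/m$ and $\sum_{d\ge m}d^{-4}\le2/m^3$.

Finally, let $w$ solve (1). On the simplex of coarsenings of $w$, the function $G_\lambda$ equals $\frac12L$ plus a linear function, and it is minimized at the relative interior point $w$. Its first-order term at $w$ therefore vanishes, which gives the last assertion. ∎

### A.5. *Proof of theorem 2.3*

*Proof* If $D_E=0$, then (7) follows from theorem 2.2. Otherwise, subtract $E_1$ from every column of $E$. This does not change $Eh$ when $\mathbf 1'h=0$, and all columns now have norm at most $D_E$. Fix a grid and minimize

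$$Q(z)=\|E(z-w)\|^2+2D_E^2\sum_i(z_i-a_i)(b_i-z_i)$$

subject to $a_i\le z_i\le b_i$, $\mathbf 1'z=1$ and $Bz=Bw$. A minimizer $z$ satisfies $\|R(z-w)\|^2\le Q(z)\le Q(w)$. For an optimal grid, this is the error bound in (7). If $w_i=0$, then $a_i=b_i=0$ and $z_i=0$.

Let $n$ be the number of coordinates with $a_i<z_i<b_i$. Let $U$ be the space of vectors $h$ supported on these coordinates with $\mathbf 1'h=0$ and $Bh=0$. The second-order condition gives $\|Eh\|^2\ge2D_E^2\|h\|^2$ on $U$. Sum this over an orthonormal basis of $U$. The left side is at most the sum of the squared norms of the $n$ columns involved, so

$$nD_E^2\ge2D_E^2\dim U\ge2D_E^2(n-q-1).$$

Hence $n\le2q+2$. All other coordinates lie on the grid, so $g(z)\le m+2q+2$.

For the last assertion, use the grid points $j^2/m^3$, $j=0,\dots,m$, together with the weights that exceed $1/m$. There are fewer than $m$ such weights, and they contribute nothing to (6). For every other weight, $w_i^2+a_ib_i\ge2w_i\sqrt{a_ib_i}$ gives

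$$(w_i-a_i)(b_i-w_i)\le w_i\big(\sqrt{b_i}-\sqrt{a_i}\big)^2\le\frac{w_i}{m^3}.$$

Summing over $i$ yields $\Phi_{2m}(w)\le m^{-3}$. ∎

### A.6. *Proof of theorem 3.1*

*Proof* Let $w\in\Delta$ and $b\in[0,1]^K$ be non-increasing, and let $s\in[0,1]$. They are specified below. Let $R$ be the identity matrix $I_K$ with the row $sb'$ appended, and let $Y=Rw$. Then $2\le D^2\le3$.

Let $z$ be as in the theorem, and put $\beta=b'(w-z)$ and $y=w+s^2\beta b$. Then

$$L(z)=\|w-z\|^2+s^2\beta^2,\qquad R'(Y-Rz)=y-z,$$

and lemma A.1(i) gives

$$z_i>z_j\ \Longrightarrow\ z_i-z_j\le y_i-y_j.\tag{A7}$$

We first show that $\beta\ge0$. Suppose that $\beta<0$, and let $i<j$. If $z_i>z_j$, then (A7) gives $z_i-z_j\le w_i-w_j$. The same inequality is trivial if $z_i\le z_j$. Thus $w-z$ is non-increasing with sum zero. Chebyshev's sum inequality gives $\beta\ge0$, a contradiction.

It follows that $y$ is non-increasing, and (A7) yields

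$$0\le z_n-z_{n+1}\le y_n-y_{n+1},\qquad n<K.\tag{A8}$$

*Case $K\ge e^8m$.* Put $H=\sum_{n=m}^{K-1}1/n\ge\log(K/m)\ge8$. Let $\alpha_n=1/(nH)$ for $m\le n<K$, and $\alpha_n=0$ otherwise. Choose

$$w=\sum_n\alpha_nu_{[n]},\qquad b_i=\sum_{n\ge i}\alpha_n,\qquad s^2=\min\{1,H/m\}.$$

Then

$$b'w\ge\sum_n\alpha_nb_n=\sum_{n\le k}\alpha_n\alpha_k\ge\frac12,\qquad b'u_{[K]}=\frac1K\sum_nn\alpha_n\le\frac1H.$$

Write $z=\sum_n\theta_nu_{[n]}$, where $\theta_n=n(z_n-z_{n+1})\ge0$ and $z_{K+1}=0$. For $n<K$, (A8) gives

$$\theta_n\le\alpha_n+s^2\beta\,n\alpha_n\le\frac1{mH}+\frac\beta m.$$

At most $m$ of the $\theta_n$ are non-zero, so $\sum_{n<K}\theta_n\le1/H+\beta$. Consequently $b'z\le2/H+\beta$, and $\beta=b'w-b'z\ge\frac14-\beta$. Thus $\beta\ge\frac18$ and $L(z)\ge s^2/64$, which proves (8).

*Case $2m\le K<e^8m$.* Choose $s=0$, $b=0$ and $w_i=\delta(K+1-i)$, where $\delta=2/(K(K+1))\ge K^{-2}$. By (A8), $w-z$ is non-increasing. At least $K-1-m$ of its consecutive differences equal $\delta$. It therefore has $k=K-m\ge K/2$ entries that are pairwise at least $\delta$ apart, and

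$$L(z)\ge\delta^2\,\frac{k(k^2-1)}{12}\ge\frac1{128K}.$$

Since $K/m$ is bounded, (8) follows. ∎

### A.7. *Proof of theorem 3.2*

*Proof* Put $n=2m$, $\tau=\log(K/n)/n$, $\sigma_p=pe^{\tau p}$ and $s_p=\lfloor\sigma_p\rfloor$ for $0\le p\le n$. Then $s_0=0$ and $s_n=K$. Since $\sigma_p-\sigma_{p-1}\ge1$, we have $s_p-s_{p-1}\ge\frac12(\sigma_p-\sigma_{p-1})$. Hence

$$\frac{s_p-s_{p-1}}{s_p}\ge\frac12\big(1-e^{-\tau-1/n}\big)\ge a:=\frac14\min\Big\{1,\frac{\log(eK/n)}n\Big\}.$$

Call $[s_p]\setminus[s_{p-1}]$ the $p$th layer, and give all its assets the return vector $e_p\in\mathbb R^n$. Then $D^2=2$. Let $w=\frac1n\sum_pu_{[s_p]}$.

(i) Let $z=\sum_p\theta_pu_{[s_p]}$ have at most $m$ groups. Let $f_p$ be the common value of $w-z$ on layer $p$, with $f_{n+1}=0$. Then

$$\|R(z-w)\|^2=\sum_p(s_p-s_{p-1})^2f_p^2\ge a^2\sum_ps_p^2f_p^2\ge\frac{a^2}2\sum_ps_p^2(f_p^2+f_{p+1}^2).$$

At least $m$ indices have $\theta_p=0$. For each of them $f_p-f_{p+1}=1/(ns_p)$, so $s_p^2(f_p^2+f_{p+1}^2)\ge1/(2n^2)$. The error is therefore at least $a^2/(16m)\ge c\eta$.

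(ii) Fix a strictly decreasing positive sequence $\gamma$, and let $\bar\gamma$ be obtained by averaging it over each layer. For a basket, $\rho_\gamma(u_S)\ge\bar\gamma'u_S$, with equality exactly when $S$ is one of the sets $[s_p]$. By (2), the continuous function $\Gamma(z)=\rho_\gamma(z)-\bar\gamma'z$ is non-negative on $\Delta$ and vanishes exactly on the coarsenings of $w$.

For $t>0$, let $\lambda=t\gamma$ and choose $Y$ with $R'(Y-Rw)=t\bar\gamma$. This is possible because $\bar\gamma$ is constant on layers. Then

$$G_\lambda(z)-G_\lambda(w)=\tfrac12\|R(z-w)\|^2+t\,\Gamma(z),$$

so $w$ solves (1). The portfolios with at most $m$ groups form a compact set. As $t\to\infty$, the minimum of the right side over this set converges to its minimum over the coarsenings in the set. Part (i) gives the claim for large $t$. ∎

### A.8. *Proof of theorem 3.3*

*Proof* Note that $m^{-3}-r^{-3}$ is of order $m^{-3}$ if $r\ge2m$, and of order $(r-m)/m^4$ if $r<2m$.

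For the upper bound, first let $r\ge2m$. If $m<4$, a single asset has error at most one. If $m\ge4$, apply theorem 2.3 with $q=0$ and $2\lfloor(m-2)/2\rfloor$ positive grid points. If instead $r<2m$, Carathéodory's theorem lets us replace $w$ by a portfolio with at most $r$ active positions and the same returns. Then (5), with $q=0$, gives an error of at most $C(r-m)/m^4$.

For the lower bound, take $R=I_r$, $n=\min\{r,2m\}$ and $\delta=2/(n(n+1))\ge n^{-2}$. Let $w_i=i\delta$ for $i\le n$, and $w_i=0$ otherwise. Each non-zero value of $z$ is closer than $\delta/2$ to at most one of $w_1,\dots,w_n$, and the value zero is that close to none. If $g(z)\le m$, it follows that

$$\|z-w\|^2\ge\frac{(n-m)\delta^2}4\ge\frac{n-m}{4n^4}.\tag{A9}$$

Dividing $R$ by $\sqrt2$ gives $D=1$ and completes the proof. ∎

### A.9. *Proof of theorem 3.4*

*Proof* For $a<b$, put

$$\phi(a,b)=\sum_{i:\,a<w_i<b}(w_i-a)(b-w_i),\qquad\mu(a,b)=\frac{\phi(a,b)}{b-a},\qquad\kappa(a,b)=\min\{\phi,\mu^2\}.$$

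Set all three to zero for $a=b$. They are continuous. Let $W=\max_iw_i$, and choose $0=t_0\le\dots\le t_{2m}\le W$ to maximize $\min_l\kappa(t_{l-1},t_l)$. Call the maximum $\kappa^*$.

*The market.* Start from $I_K$ and append one row for each of the $2m$ intervals $(a,b)=(t_{l-1},t_l)$. Its entries are $\beta_i=(2w_i-a-b)/(b-a)$ for $w_i\in(a,b)$, and zero otherwise. Each column has at most one non-zero appended entry, of absolute value at most one, so $D^2\le6$.

Let $g(z)\le m$ and $f=z-w$. At least $m$ of the open intervals contain no entry of $z$. For such an interval, sum the inequalities $(z_i-a)(z_i-b)\ge0$ over all $i$ with $w_i\in(a,b)$. This gives

$$\sum_if_i^2+(b-a)\sum_i\beta_if_i\ge\phi(a,b).$$

Hence $\sum_if_i^2\ge\phi/2$ or $\sum_i\beta_if_i\ge\mu/2$. In both cases, the interval contributes at least $\kappa^*/4$ to $\|Rf\|^2$. Different intervals involve different rows, so $\|Rf\|^2\ge m\kappa^*/4$.

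*The grid.* Fix $\kappa_0>\kappa^*$. Starting at zero, cut off consecutive intervals with $\kappa=\kappa_0$ as long as the remaining interval up to $W$ has $\kappa\ge\kappa_0$. This is possible by continuity. By the definition of $\kappa^*$, fewer than $2m$ cuts are made. Thus $[0,W]$ is divided into at most $2m$ intervals with $\kappa\le\kappa_0$.

If such an interval $[a,b]$ has $\phi\le4\mu^2$, then $\phi\le4\kappa_0$. Otherwise $4\mu<b-a$ and $\mu^2\le\kappa_0$. The distances of its weights to the nearer endpoint sum to at most $2\mu$, because

$$\frac{(w_i-a)(b-w_i)}{b-a}\ge\frac12\min\{w_i-a,\ b-w_i\}.$$

Insert the grid points $a+2\mu$ and $b-2\mu$. All weights of the interval lie in the two outer pieces, and together they contribute at most $(2\mu)^2\le4\kappa_0$ to (6).

The resulting grid has at most $6m$ positive points, so $\Phi_{6m}(w)\le8m\kappa_0$. Letting $\kappa_0\downarrow\kappa^*$ gives $\|Rf\|^2\ge\Phi_{6m}(w)/32$. ∎

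### A.10. *Proof of theorem 4.1*

*Proof* (i) Condition on the sample, and take the explicit grid of section A.5 for $\hat w$. Round each $\hat w_i$ independently to $Z_i\in\{a_i,b_i\}$ with $\mathbb EZ_i=\hat w_i$. Then $\phi:=\sum_i\operatorname{Var}Z_i\le m^{-3}$. Let $V=\sum_iZ_i$. Put $z=Z/V$ if $V\ge\frac12$, and $z=e_1$ otherwise. In both cases $g(z)\le2m$.

Let $(X_0,Y_0)$ be a new observation, and work in the space $L^2$ of its distribution. The elements $x_i=X_{0,i}-X_0'\hat w$ and $\varepsilon=Y_0-X_0'\hat w$ have norm at most 2. Put $A=\sum_iZ_ix_i$ and $\tilde A=\sum_iz_ix_i$. Taking expectations over the rounding, we have

$$\mathbb EA=0,\qquad\mathbb E\|A\|^2\le4\phi,\qquad\mathbb E(V-1)^2=\phi.$$

Therefore

$$\mathbb E\,\mathcal L(z)-\mathcal L(\hat w)=\mathbb E\|\tilde A\|^2-2\,\mathbb E\langle\varepsilon,\tilde A-A\rangle\le\mathbb E\|\tilde A\|^2+4\,\mathbb E\|\tilde A-A\|.$$

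On $\{V\ge\frac12\}$, we have $\|\tilde A\|\le2\|A\|$ and $\|\tilde A-A\|\le2\|A\|\,|V-1|$. The complement has probability at most $4\phi$, and on it $\|\tilde A\|\le2$ and $\|A\|\le1$. By the Cauchy–Schwarz inequality, the right side is at most $96\phi$. Integrating (9) gives $\mathbb E\,\mathcal L(\hat w)-\mathcal L^*\le C\psi$, and (i) follows.

(ii) Let the entries of $X_t$ be independent and equal to $\pm1$ with equal probability. Let $Y_t=X_t'w$, where $w$ is the portfolio of section A.8 with $r=K$ and $n=2m$. Then $\mathcal L(z)=\|z-w\|^2$ and $\mathcal L^*=0$, so (A9) gives the bound $1/(64m^3)$. ∎
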